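# Entropic uncertainty of non-commuting qudit Weyl operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weyl operators that do not commute cannot all have predictable outcomes. For qubits this is quantified by the uncertainty relation for anticommuting observables, whose proof needs Hermiticity. Recently, Qi *et al.* [arXiv:2607.15559] built a learning algorithm for qudit stabilizer states on a single-qudit substitute, an identity that forces $d+1$ non-commuting Weyl measurements to have almost maximal average entropy. We ask what remains of this on many qudits. For every odd prime $d$, we show that the least possible average entropy of $m$ pairwise non-commuting Weyl measurements is
$$\tfrac12\ln d+\tfrac12\ln\min\{d,\ln m\}\pm O(\ln\ln d).$$
The lower bound holds for any number of qudits, any commutation phases and any mixed state. Thus $\exp(d^{o(1)})$ measurements guarantee asymptotically no more than two do, while $\exp(d)$ measurements guarantee almost full entropy. As a corollary, we determine how much one measurement can reveal about $m$ non-commuting Weyl operators. We also extend the anticommutation inequality itself to arbitrary non-commuting qudit families.

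## I. Introduction

Algorithms for learning stabilizer states exploit a tension between predictability and non-commutation. If qubit Weyl operators $W_1,\dots,W_m$ pairwise anticommute, then every state satisfies
$$\sum_j\langle W_j\rangle^2\le 1. \tag{1}$$
Wehner and Winter [2] deduced that the average entropy of the $m$ measurements is at least $(1-1/m)\ln 2$, whatever the number of qubits.

Qi, Xu, Feng and Li [1] observe that the qubit uncertainty argument breaks down for qudits, whose Weyl operators are not Hermitian. Their analysis uses two other facts. The first is that two Weyl operators with squared correlations at least $1-1/(4d^2)$ commute [3]. The second is that, for a pure state of one qudit, the collision probabilities in the $d+1$ Weyl eigenbases sum to $2$. The second fact gives average entropy at least $\ln\frac{d+1}{2}$, but it rests on a dimension count that is special to one qudit. This suggests studying the following quantity.

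**Definition 1.** A *non-commuting family* is a set of Weyl operators on $(\mathbb C^d)^{\otimes n}$, no two of which commute. For $m\ge2$, let $h_d(m)$ be the infimum of the average Shannon entropy of their measurement outcomes, taken over all $n$, all such families of size $m$, and all states.

The Maassen–Uffink relation gives $\frac12\ln d\le h_d(m)\le\ln d$. Our question is where the truth lies.

> *How many pairwise non-commuting Weyl measurements does it take to force a given amount of entropy on a system of many qudits?*

We answer it, up to an additive $O(\ln\ln d)$ in the entropy, for every odd prime $d$.

### A. Our results

**Theorem 1 (Informal).** *For every odd prime $d$ and every $m\ge2$,*
$$h_d(m)=\tfrac12\ln d+\tfrac12\ln\min\{d,\ln m\}\pm O(\ln\ln d).$$

In particular, for $0\le\gamma\le1$, families of size $\exp(d^\gamma)$ force entropy $(\frac{1+\gamma}2+o(1))\ln d$ and in general no more. We know of no earlier bound, uniform in $n$, that exceeds $(\frac12+o(1))\ln d$ for any $m$. Some arithmetic hypothesis on $d$ is necessary: when $d$ is a square, the entropy can stay at $\frac12\ln d$ for all $m$. Table I lists the earlier relations.

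**Table I.** Average entropy of pairwise non-commuting Weyl measurements.

| Work | Dimension | Qudits | Operators | Average entropy |
|---|---|---|---|---|
| [4], [5] | prime | any | $m\ge2$ | $\ge\frac12\ln d$ |
| [6], see also [1] | prime | one | $d+1$ | $\ge\ln\frac{d+1}2$ |
| [2] | $2$ | any | $m\ge2$ | $\ge(1-\frac1m)\ln2$ |
| **This work** | odd prime | any | $m\ge2$ | minimum is $\frac12\ln(d\min\{d,\ln m\})\pm O(\ln\ln d)$ |

The theorem has a learning interpretation. A learner receives one copy of the maximally mixed state on a random eigenspace of a random member of a known family. The learner must measure it before being told which member was chosen.

**Theorem 2 (Informal).** *Optimized over families of size $m$ and over measurements, the information gained about the eigenvalue is $\frac12\ln\max\{1,d/\ln m\}\pm O(\ln\ln d)$.*

When $d$ is fixed and $m$ grows, a shorter argument applies. It gives an inequality that reads as (1) at $d=2$.

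**Theorem 3.** *For every non-commuting family $W_1,\dots,W_m$ and every state,*
$$\sum_j|\langle W_j\rangle|^{2(d-1)}\le1 .$$
*Consequently $h_d(m)\ge\ln d-\ln\big(1+(d-1)m^{-1/(d-1)}\big)$.*

### B. Our techniques

The upper bound in Theorem 1 comes from a bosonic Gaussian state. The lower bound has to overcome three obstacles.

*a) Arbitrary commutation phases.* The proof of (1) cancels $W_jW_l$ against $W_lW_j$. For qudits the two orders do not cancel, but each defines a positive semidefinite kernel. Entrywise products of these kernels let us insert a trigonometric polynomial in the commutation phase without losing positivity.

*b) Entropy depends on all powers of an operator.* We must control all $d$ numbers $\langle W_j^a\rangle$ together. We show that, for almost every $j$, the exponents $a$ with non-negligible correlation lie in a quadratic Bohr set. That is, for some $A\ne0$, all the residues $Aa^2$ lie within $\eta d$ of zero, where $\eta$ is about $1/\ln m$ up to logarithms of $d$.

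*c) Quadratic Bohr sets are too large.* Counting their elements bounds the collision probability by about $\eta$, and we need $\sqrt{\eta/d}$. We twist the third moment of the outcome distribution by a bilinear phase. The quadratic structure makes this moment vary slowly with the twist. Averaging over prime twists then reduces the estimate to counting the prime factors of an integer.

### C. Related works

Entropic relations for more than two measurements are surveyed in [7]. Ballester and Wehner [8] showed that many mutually unbiased bases in square dimension can be no better than two. Ambainis [9] proved related limitations in prime dimension. These works concern bases. Our measurements have $d$ outcomes on a space of unbounded dimension.

For dichotomic observables, (1) extends to a bound by the Lovász number [10], [11]. For qudits, there are relations for pairs of operators [3], [12] and for operators that form a group [13]. Bermejo Morán and Huber [14] give a semidefinite hierarchy for a prescribed commutation pattern.

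We borrow several devices. Lemma 2 is a discrete form of Yudin's construction of extremal trigonometric polynomials [15]. Generating a large spectrum by a dissociated subset is familiar from Chang's work [16]. Cancelling commutation phases with bosonic Weyl unitaries is a technique of Gerhold, Pandey, Shalit and Solel [17]. The passage from entropy to accessible information follows DiVincenzo *et al.* [18].

### D. Organization

Section II fixes notation. Section III proves that large correlations have quadratic structure, and Section IV turns this structure into a collision bound. Section V proves Theorems 1 and 2, and Section VI proves Theorem 3. Section VII lists what remains open.

## II. Preliminaries

Throughout, $d$ is an odd prime, $\omega=e^{2\pi i/d}$ and $\ell=\ln d$. We write $\|\theta\|_{\mathbb T}$ for the distance from $\theta$ to the nearest integer, so that $1-\cos2\pi\theta\ge8\|\theta\|_{\mathbb T}^2$. The notation $U\ll V$ means $U\le CV$ for an absolute constant $C$.

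### A. Weyl measurements

Let $X|s\rangle=|s+1\rangle$ and $Z|s\rangle=\omega^s|s\rangle$. For $\mathbf x=(\mathbf x',\mathbf x'')$ and $\mathbf y=(\mathbf y',\mathbf y'')$ in $\mathbb F_d^{2n}$, put
$$W_{\mathbf x}=\omega^{2^{-1}\mathbf x'\cdot\mathbf x''}X^{\mathbf x'}Z^{\mathbf x''},\qquad[\mathbf x,\mathbf y]=\mathbf x''\cdot\mathbf y'-\mathbf x'\cdot\mathbf y''.$$
Then $W_{\mathbf x}^a=W_{a\mathbf x}$ and $W_{\mathbf x}W_{\mathbf y}=\omega^{[\mathbf x,\mathbf y]}W_{\mathbf y}W_{\mathbf x}$. We identify operators with their strings.

Fix a state $\rho$ and let $c(\mathbf x)=\operatorname{Tr}(\rho W_{\mathbf x})$. Measuring $W_{\mathbf x}$ returns $s\in\mathbb F_d$ with probability
$$q_{\mathbf x}(s)=\operatorname{Tr}(\rho\,\Pi_{\mathbf x,s}),\qquad \Pi_{\mathbf x,s}=\frac1d\sum_{a\in\mathbb F_d}\omega^{-as}W_{a\mathbf x}.$$
Let $H(\mathbf x)$ be the Shannon entropy of $q_{\mathbf x}$, in nats. By Parseval's identity, the collision probability is
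$$\operatorname{Col}(\mathbf x)=\sum_sq_{\mathbf x}(s)^2=\frac1d\sum_a|c(a\mathbf x)|^2 .$$
Jensen's inequality gives $H(\mathbf x)\ge-\ln\operatorname{Col}(\mathbf x)$.

**Fact 1.** *A non-commuting family of size $m\ge2$ has average entropy at least $\frac12\ln d$ and average collision probability at most $1/m+d^{-1/2}$.*

*Proof.* If $[\mathbf x,\mathbf y]\ne0$, then $\Pi_{\mathbf x,s}W_{b\mathbf y}\Pi_{\mathbf x,s}=0$ for $b\neq0$. Hence $\|\Pi_{\mathbf x,s}\Pi_{\mathbf y,t}\|=d^{-1/2}$. The Maassen–Uffink relation for projective measurements [4], [5] states that
$$H(\mathbf x)+H(\mathbf y)\ge-2\ln\max_{s,t}\|\Pi_{\mathbf x,s}\Pi_{\mathbf y,t}\|.$$
Averaging over pairs gives the first claim.

Let $\Pi_j$ be the projector of the likeliest outcome of $\mathbf x_j$. Then $\sum_j\operatorname{Col}(\mathbf x_j)\le\|\sum_j\Pi_j\|$. This equals the norm of the block matrix $(\Pi_j\Pi_l)_{j,l}$, which is at most $1+(m-1)d^{-1/2}$. ∎

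### B. Two positive kernels

Define $K(\mathbf x,\mathbf y)=\operatorname{Tr}(\rho W_{\mathbf x}^\dagger W_{\mathbf y})$. Note that $K(\mathbf x,\mathbf x)=1$ and $K(\mathbf 0,\mathbf x)=c(\mathbf x)$.

**Lemma 1.** *The kernels $K$ and $\omega^{[\mathbf x,\mathbf y]}K(\mathbf x,\mathbf y)$ are positive semidefinite. So is*
$$\omega^{sa^2[\mathbf x,\mathbf y]}\,|K(a\mathbf x,a\mathbf y)|^{2k}$$
*for all $a\in\mathbb F_d$ and all integers $|s|\le k$.*

*Proof.* For $B=\sum_{\mathbf x}z_{\mathbf x}W_{\mathbf x}$, the quadratic forms of the first two kernels are $\operatorname{Tr}(\rho B^\dagger B)$ and $\operatorname{Tr}(\rho BB^\dagger)$. For $s\ge0$, the last kernel is the entrywise product $(\omega^{[\cdot,\cdot]}K)^sK^{k-s}\overline K^{\,k}$ evaluated at $(a\mathbf x,a\mathbf y)$. The Schur product theorem applies. For $s<0$, take complex conjugates. ∎

## III. Quadratic structure of large correlations

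Define the large spectrum of a string, and the quadratic Bohr sets, by
$$\Omega(\mathbf x)=\{a\in\mathbb F_d:|c(a\mathbf x)|\ge1/d\},\qquad \mathcal B(A,\eta)=\{a\in\mathbb F_d:\|Aa^2/d\|_{\mathbb T}\le\eta\}.$$

**Theorem 4.** *Let $r=\lfloor\log_2d\rfloor$ and let $k\ge2$ be an integer. In any non-commuting family, all but at most $d^{5kr}$ strings $\mathbf x$ satisfy $\Omega(\mathbf x)\subseteq\mathcal B(A,r/k)$ for some $A\ne0$, which may depend on $\mathbf x$.*

We first construct a polynomial that detects small phases. We then combine it with Lemma 1.

### A. A trigonometric polynomial

**Lemma 2.** *For integers $r\ge1$ and $k\ge2$, there is a real-valued function*
$$P(\theta)=\sum_{s\in\{-k,\dots,k\}^r}\nu(s)e^{2\pi i s\cdot\theta}$$
*with $\nu\ge0$ and $P(0)=1$, such that $P(\theta)>0$ implies $\sum_l\|\theta_l\|_{\mathbb T}\le r/k$.*

*Proof.* Let $g(s)=\prod_l\sin(\pi s_l/k)$ on the box $\{1,\dots,k-1\}^r$, and let $g=0$ elsewhere in $\mathbb Z^r$. Put
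$$g'(s)=\sum_{l=1}^r\big(g(s+e_l)+g(s-e_l)\big)-2r\cos(\pi/k)\,g(s).$$
This function vanishes on the box, is nonnegative outside it, and is supported in $\{0,\dots,k\}^r$. Write $\hat g(\theta)=\sum_sg(s)e^{2\pi is\cdot\theta}$. Then
$$\widehat{g'}(\theta)\overline{\hat g(\theta)}=2\Big(\sum_l\cos2\pi\theta_l-r\cos\frac\pi k\Big)|\hat g(\theta)|^2$$
has nonnegative coefficients, has frequencies in $\{-k,\dots,k\}^r$, and is positive at $0$. Normalize it to obtain $P$.

If $P(\theta)>0$, then $8\sum_l\|\theta_l\|_{\mathbb T}^2\le r(1-\cos\frac\pi k)\le\frac{\pi^2r}{2k^2}$. By Cauchy–Schwarz, $\sum_l\|\theta_l\|_{\mathbb T}\le\pi r/(4k)$. ∎

### B. Proof of the structure theorem

*Proof of Theorem 4.* For each $\mathbf x$, choose a maximal set $\Gamma(\mathbf x)\subseteq\Omega(\mathbf x)$ for which the sums $\sum_{a\in J}a^2$, over $J\subseteq\Gamma(\mathbf x)$, are distinct in $\mathbb F_d$. Then $|\Gamma(\mathbf x)|\le r$. By maximality, every $b\in\Omega(\mathbf x)$ satisfies
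$$b^2=\sum_{a\in\Gamma(\mathbf x)}\epsilon_aa^2\quad\text{for some }\epsilon_a\in\{0,\pm1\}. \tag{2}$$

Call $\mathbf x$ *exceptional* if it violates the conclusion of the theorem. By (2), an exceptional string has $\Gamma(\mathbf x)\ne\varnothing$. Fix a nonempty $\Gamma$, and let $\mathbf x_1,\dots,\mathbf x_M$ be the exceptional members of the family with $\Gamma(\mathbf x_j)=\Gamma$. Take $P$ from Lemma 2 in $|\Gamma|$ variables, and set
$$G(\mathbf x,\mathbf y)=P\Big(\big(a^2[\mathbf x,\mathbf y]/d\big)_{a\in\Gamma}\Big)\prod_{a\in\Gamma}|K(a\mathbf x,a\mathbf y)|^{2k}.$$
Expanding $P$ writes $G$ as a convex combination of entrywise products of kernels from Lemma 1. So $G$ is real and positive semidefinite, with unit diagonal. It is therefore the Gram matrix of real unit vectors $\Phi_{\mathbf x}$.

Suppose that $G(\mathbf x_j,\mathbf x_l)>0$ for some $j\ne l$. Then $A=[\mathbf x_j,\mathbf x_l]$ is nonzero, and $\sum_{a\in\Gamma}\|Aa^2/d\|_{\mathbb T}\le r/k$. By (2), $\Omega(\mathbf x_j)\subseteq\mathcal B(A,r/k)$, although $\mathbf x_j$ is exceptional. Hence the vectors $\Phi_{\mathbf x_j}$ have pairwise nonpositive inner products.

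On the other hand, $G(\mathbf 0,\mathbf x_j)=\prod_{a\in\Gamma}|c(a\mathbf x_j)|^{2k}\ge d^{-2kr}$. Therefore
$$Md^{-2kr}\le\Big\langle\Phi_{\mathbf 0},\sum_j\Phi_{\mathbf x_j}\Big\rangle\le\Big\|\sum_j\Phi_{\mathbf x_j}\Big\|\le\sqrt M .$$
Thus $M\le d^{4kr}$. There are at most $d^r$ choices of $\Gamma$, and the theorem follows. ∎

## IV. Distributions with quadratic spectrum

This section is classical. It shows that a distribution whose spectrum lies in a quadratic Bohr set must be spread out.

**Theorem 5.** *Let $1/d\le\eta\le1/36$ and $A\ne0$. Suppose that $f:\mathbb F_d\to\mathbb C$ is supported on $\mathcal B(A,\eta)$, that $f(0)=1$, and that $p(y)=\sum_af(a)\omega^{ay}$ is nonnegative for all $y$. Then*
$$\sum_a|f(a)|^2\ll\ell^3\sqrt{\eta d}.$$

### A. Averaging over prime dilations

For an integer $2\le T<d$, let $\mathcal P$ be the set of primes up to $T$. Chebyshev's estimate gives $|\mathcal P|\gg T/\ell$.

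**Lemma 3.** *Let $\mu$ be a probability distribution on $\mathbb F_d$ such that $v(a)=\sum_h\mu(h)\omega^{ah}$ is nonnegative. Put $Q=\sum_av(a)$ and $V(a)=\mathbb E_{t\in\mathcal P}\,v(ta)$. Then*
$$\sum_{a\ne0}V(a)^2\ll\frac{\ell Q^2}{d}+\frac{\ell^3Q}{T}.$$

*Proof.* The Fejér kernel $F(\theta)=\sum_{|t|<2T}(1-\frac{|t|}{2T})e^{2\pi it\theta}$ satisfies
$$0\le F(\theta)\le\min\Big\{2T,\frac1{8T\|\theta\|_{\mathbb T}^2}\Big\}.$$
We first show that for every $b\ne0$, with inverses taken in $\mathbb F_d$,
$$\sum_{t\in\mathcal P}F(bt^{-1}/d)\ll T\ell. \tag{3}$$

Let $J\ge1$ be an integer, and suppose that $\|bt^{-1}/d\|_{\mathbb T}\le J/T$. Then $bt^{-1}$ has an integer representative $u$ with $|u|\le Jd/T$. The integer $tu$ lies in $[-Jd,Jd]$ and is congruent to $b$. There are $2J$ such integers. Each is nonzero and has at most $\log_2(Jd)$ prime factors. So at most $2J\log_2(Jd)$ primes $t$ qualify.

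If $i\ge0$ is least with $\|\theta\|_{\mathbb T}\le2^i/T$, then $F(\theta)\le2T\,4^{-i}$. The sum in (3) is therefore at most $4T\sum_{i\ge0}2^{-i}(i+\log_2d)$, which proves (3).

Since $v$ is even and nonnegative,
$$V(a)\le\frac1{|\mathcal P|}\sum_{|t|<2T}\Big(1-\frac{|t|}{2T}\Big)v(ta)=\frac1{|\mathcal P|}\sum_h\mu(h)F(ah/d).$$
Applying this to one factor of $V(a)^2$ gives
$$\sum_{a\ne0}V(a)^2\le\frac1{|\mathcal P|}\sum_h\mu(h)\sum_{a\ne0}F(ah/d)V(a).$$
We have $\mu(0)=Q/d$ and $\sum_aV(a)=Q$. So the term $h=0$ contributes at most $2TQ^2/(|\mathcal P|d)\ll\ell Q^2/d$. For $h\ne0$, substitute $b=ta$ and use (3):
$$\sum_{a\ne0}F(ah/d)V(a)=\frac1{|\mathcal P|}\sum_{b\ne0}v(b)\sum_{t\in\mathcal P}F(bht^{-1}/d)\ll\frac{QT\ell}{|\mathcal P|}.$$
These terms contribute $\ll QT\ell/|\mathcal P|^2\ll\ell^3Q/T$ in total. ∎

### B. Proof of the collision bound

*Proof of Theorem 5.* Since $p\ge0$ has mean $1$, we have $|f|\le1$. Put
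$$v=|f|^2,\qquad Q=\sum_av(a)=\mathbb E_y\,p(y)^2\ge1,\qquad T=\Big\lfloor\frac1{18\eta}\Big\rfloor,\qquad L=\lceil2\log_2d\rceil.$$
The hypotheses force $d\ge37$. Hence $L<d$, $2\le T<d$ and $T\gg1/\eta$.

**Step 1: Twist the third moment.** For an integer $s$, define
$$R(s)=\sum_{a,b\in\mathbb F_d}f(a)f(b-a)\overline{f(b)}\,\omega^{2sAab}.$$
By Cauchy–Schwarz, $R(0)=\mathbb E\,p^3\ge(\mathbb E\,p^2)^2/\mathbb E\,p=Q^2$.

In each nonzero term, $a$, $b$ and $b-a$ lie in $\mathcal B(A,\eta)$. Since $2ab=a^2+b^2-(b-a)^2$, this gives $\|2Aab/d\|_{\mathbb T}\le3\eta$. For $1\le t\le T$, the number $\theta=2tAab/d$ thus has $\|\theta\|_{\mathbb T}\le1/6$. It follows that
$$\sum_{|j|\le L}(-1)^j\binom{2L}{L+j}e^{2\pi ij\theta}=(2\sin\pi\theta)^{2L}\in[0,1].$$
Summing over the at most $d^2$ terms, we obtain $\big|\sum_{|j|\le L}(-1)^j\binom{2L}{L+j}R(jt)\big|\le d^2$. The central binomial coefficient is the largest, and it is at least $2^L\ge d^2$. Therefore
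$$Q^2\le1+\sum_{0<|j|\le L}|R(jt)|\qquad(1\le t\le T). \tag{4}$$

**Step 2: Use positivity.** Let
$$\alpha(h)=\mathbb E_y\,p(y+h)p(y)=\sum_av(a)\omega^{ah}.$$
Because $p\ge0$,
$$\Big|\sum_af(a)f(b-a)\omega^{ah}\Big|=\big|\mathbb E_y\,p(y+h)p(y)\omega^{-by}\big|\le\alpha(h).$$
Taking $h=2sAb$ gives $|R(s)|\le\sum_b|f(b)|\,\alpha(2sAb)$.

**Step 3: Average over primes.** Put $\beta(h)=\mathbb E_{t\in\mathcal P}\,\alpha(th)-1$. Each residue has at most two square roots, so $|\mathcal B(A,\eta)|\le2(2\eta d+1)\le6\eta d$. For $0<|j|\le L$, the map $b\mapsto2jAb$ permutes $\mathbb F_d$. Cauchy–Schwarz now gives
$$\mathbb E_{t\in\mathcal P}|R(jt)|\le\sum_b|f(b)|\big(1+\beta(2jAb)\big)\le\sqrt Q\Big(\sqrt{6\eta d}+\|\beta\|_2\Big), \tag{5}$$
where $\|\beta\|_2^2=\sum_h\beta(h)^2$.

The nonzero solutions of $ta=t'a'$ are $(a,a')=(t'u,tu)$ with $u\ne0$. By orthogonality of characters,
$$\|\beta\|_2^2=d\;\mathbb E_{t,t'\in\mathcal P}\sum_{u\ne0}v(t'u)v(tu)=d\sum_{u\ne0}V(u)^2.$$
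Lemma 3 applies, with $\mu$ the law of the difference of two independent samples from $p/d$. It yields $\|\beta\|_2^2\ll\ell Q^2+\ell^3Q\eta d$.

Average (4) over $t\in\mathcal P$ and insert (5). Since $Q\ge1$,
$$Q^2\ll\ell^{3/2}Q^{3/2}+\ell^{5/2}Q\sqrt{\eta d}.$$
Hence $Q\ll\ell^3+\ell^{5/2}\sqrt{\eta d}$. As $\eta d\ge1$, the theorem follows. ∎

## V. The entropic uncertainty relation

Write $\lambda=\min\{d,\ln m\}$. Theorems 6 and 7 together prove Theorem 1.

### A. The lower bound

**Theorem 6.** *There is an absolute constant $C$ such that every non-commuting family $\mathbf x_1,\dots,\mathbf x_m$ with $m\ge2$ satisfies, in every state,*
$$\frac1m\sum_j\operatorname{Col}(\mathbf x_j)\le\frac1m+\frac{C\ell^{9/2}}{\sqrt{d\lambda}},\qquad \frac1m\sum_jH(\mathbf x_j)\ge\frac12\ln(d\lambda)-\frac92\ln\ln d-C.$$

*Proof.* By enlarging $C$, we may assume that $d\ge37$. Let $r=\lfloor\log_2d\rfloor$ and $k=\lfloor\ln m/(10r\ell)\rfloor$. If $k<36r$, then $\lambda\ll\ell^3$, and both claims follow from Fact 1.

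Suppose that $k\ge36r$, and put $\eta=\max\{r/k,1/d\}$. Then $\eta\le1/36$ and $\eta\ll\ell^3/\lambda$. By Theorem 4, all but at most $d^{5kr}\le\sqrt m$ members $\mathbf x$ have $\Omega(\mathbf x)\subseteq\mathcal B(A,\eta)$ for some $A\ne0$. For such an $\mathbf x$, define
$$p(y)=\frac12\Big(1+\sum_{a\in\Omega(\mathbf x)}c(a\mathbf x)\omega^{ay}\Big).$$
The sum over all $a\in\mathbb F_d$ equals $d\,q_{\mathbf x}(-y)\ge0$, and the omitted terms have total modulus at most $1$. So $p\ge0$. Its coefficients are $f(0)=1$ and $f(a)=c(a\mathbf x)/2$ on $\Omega(\mathbf x)\setminus\{0\}$. By Theorem 5,
$$\operatorname{Col}(\mathbf x)\le\frac1d\Big(1+4\sum_a|f(a)|^2\Big)\ll\ell^3\sqrt{\eta/d}\ll\frac{\ell^{9/2}}{\sqrt{d\lambda}}.$$

In this case $m\ge d^2$. The exceptional members therefore add at most $m^{-1/2}\le(d\lambda)^{-1/2}$ to the average. So the average collision probability is $\ll\ell^{9/2}/\sqrt{d\lambda}$. The entropy bound follows from $H\ge-\ln\operatorname{Col}$ and Jensen's inequality. ∎

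### B. A matching family

**Theorem 7.** *For $1\le j\le m$, let $U_j=X_1\cdots X_{j-1}Z_j$ act on $m$ qudits. These operators form a non-commuting family. In some pure state, their average entropy is at most*
$$1+\ln\Big(1+\sqrt{d(2+\ln m)}\Big).$$
*In particular, $h_d(m)\le\frac12\ln(d\lambda)+O(1)$.*

*Proof.* For $j<l$ we have $U_jU_l=\omega U_lU_j$. Put $\Lambda=2+\ln m$.

**Step 1: Choose short vectors.** Let $S$ be the $m\times m$ matrix with $S_{jl}=\operatorname{sgn}(l-j)$. Whenever $z^m=-1$, the vector $(z^l)_l$ is an eigenvector of $S$ with eigenvalue $(1+z)/(1-z)$. So the real symmetric matrix $|S|=(S^{\mathsf T}S)^{1/2}$ satisfies
$$\operatorname{Tr}|S|=2\sum_{1\le t\le m/2}\cot\frac{(2t-1)\pi}{2m}\le\frac{4m}\pi\sum_{1\le t\le m/2}\frac1{2t-1}\le\frac{2m\Lambda}\pi.$$
The matrix $iS$ is Hermitian with absolute value $|S|$. Hence $\frac\pi d(|S|+iS)$ is the Gram matrix of some vectors $\xi_1,\dots,\xi_m\in\mathbb C^m$. They satisfy
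$$\operatorname{Im}\langle\xi_j,\xi_l\rangle=\frac\pi d\quad(j<l),\qquad\frac1m\sum_j\frac{\|\xi_j\|^2}2\le\frac\Lambda d.$$

**Step 2: Cancel the phases.** The displacement unitaries on the bosonic Fock space over $\mathbb C^m$ obey
$$D(\xi)D(\xi')=e^{-2i\operatorname{Im}\langle\xi,\xi'\rangle}D(\xi')D(\xi),$$
and $D(\xi)$ has vacuum expectation $e^{-\|\xi\|^2/2}$. The unitaries $V_j=U_j\otimes D(\xi_j)$ therefore commute.

Consider $\operatorname{Re}\sum_j\overline{U_j}\otimes V_j$, where $\operatorname{Re}$ denotes the Hermitian part. In the maximally entangled state of the two qudit registers, tensored with the vacuum, its expectation is
$$\sum_je^{-\|\xi_j\|^2/2}\ge me^{-\Lambda/d}.$$
By the joint spectral theorem for the $V_j$, this operator is a direct integral of matrices $\operatorname{Re}\sum_jz_j\overline{U_j}$ with $|z_j|=1$. One of these matrices has an eigenvalue at least $me^{-\Lambda/d}$. The complex conjugate $\psi$ of a corresponding unit eigenvector satisfies
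$$\frac1m\sum_j|\langle\psi|U_j|\psi\rangle|\ge e^{-\Lambda/d}\ge1-\frac\Lambda d. \tag{6}$$

**Step 3: Bound the entropy.** Write $\langle\psi|U_j|\psi\rangle=c_je^{2\pi i\theta_j}$ with $c_j\ge0$. The outcome $s$ of measuring $U_j$ satisfies
$$8\,\mathbb E\|s/d-\theta_j\|_{\mathbb T}^2\le\mathbb E\big[1-\cos2\pi(s/d-\theta_j)\big]=1-c_j.$$
Gibbs' inequality bounds its entropy by
$$\frac d\Lambda(1-c_j)+\ln\sum_{s\in\mathbb Z}\exp\Big(-\frac{8d}\Lambda(s/d-\theta_j)^2\Big).$$
The sum of a nonnegative unimodal function over $\mathbb Z$ is at most its maximum plus its integral. Here that is $1+\sqrt{\pi d\Lambda/8}$. Averaging over $j$ and using (6) proves the first claim. The second follows on combining it with $h_d(m)\le\ln d$. ∎

**Remark.** The same family shows why the arithmetic of $d$ matters. If $d=q^2$, its measurements are still mutually unbiased, but the powers $U_j^q$ commute. In a joint eigenvector of these powers, each measurement has at most $q$ possible outcomes. The average entropy is then at most $\frac12\ln d$ for every $m$.

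### C. Information from a single measurement

Let $j\in\{1,\dots,m\}$ and $s\in\mathbb F_d$ be independent and uniform. Let $z$ be the outcome of a POVM $\{E_z\}$, not depending on $j$ or $s$, applied to $\Pi_{\mathbf x_j,s}/d^{n-1}$. Theorem 2 follows from Theorem 1 and the next statement.

**Corollary 1.** *The supremum of $I(s:z\mid j)$, over all POVMs and all non-commuting families of size $m$, equals $\ln d-h_d(m)$.*

*Proof.* We have $\Pr[z\mid j]=\operatorname{Tr}E_z/d^n$, independently of $j$. Given $j$ and $z$, the law of $s$ is $q_{\mathbf x_j}$ computed in the state $\rho_z=E_z/\operatorname{Tr}E_z$. Hence
$$I(s:z\mid j)=\ln d-\mathbb E_z\,\frac1m\sum_jH_{\rho_z}(\mathbf x_j)\le\ln d-h_d(m).$$
Conversely, for any state $\rho$, the operators $E_{\mathbf z}=d^{-n}W_{\mathbf z}\rho W_{\mathbf z}^\dagger$ with $\mathbf z\in\mathbb F_d^{2n}$ form a POVM. Conjugation by $W_{\mathbf z}$ only shifts the outcomes of Weyl measurements. So every $\rho_{\mathbf z}$ has the same entropies as $\rho$. Optimizing over $\rho$ and the family gives equality. ∎

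## VI. Uncertainty in the many-operator regime

Theorem 6 does not show that $h_d(m)\to\ln d$ for fixed $d$. This follows from a product of kernels that vanishes on all non-commuting pairs.

*Proof of Theorem 3.* By Lemma 1 and the Schur product theorem, the kernel
$$\frac1d\sum_{t=0}^{d-1}K(\mathbf x,\mathbf y)^{d-1-t}\big(\omega^{[\mathbf x,\mathbf y]}K(\mathbf x,\mathbf y)\big)^t=\begin{cases}K(\mathbf x,\mathbf y)^{d-1},&[\mathbf x,\mathbf y]=0,\\0,&\text{otherwise}\end{cases}$$
is positive semidefinite. It is the Gram matrix of unit vectors $\Psi_{\mathbf x}$ with $\langle\Psi_{\mathbf 0},\Psi_{\mathbf x}\rangle=c(\mathbf x)^{d-1}$. The vectors of a non-commuting family are orthonormal. Bessel's inequality gives $\sum_j|c(\mathbf x_j)|^{2(d-1)}\le1$.

For $a\ne0$, the strings $a\mathbf x_j$ also form a non-commuting family. The power mean inequality then gives $\frac1m\sum_j|c(a\mathbf x_j)|^2\le m^{-1/(d-1)}$. Summing over $a$, we obtain
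$$\frac1m\sum_j\operatorname{Col}(\mathbf x_j)\le\frac{1+(d-1)m^{-1/(d-1)}}d.$$
The entropy bound follows by Jensen's inequality. ∎

In the language of [1], Weyl operators with correlation at least $\varepsilon$ in modulus contain no non-commuting family larger than $\varepsilon^{-2(d-1)}$. This holds at every threshold $\varepsilon>0$ and for every $n$. By (6), the exponent cannot be lowered below $d$.

## VII. Conclusion

On one qudit, $d+1$ non-commuting Weyl measurements force entropy $\ln d-O(1)$. On many qudits, the guaranteed entropy is $\frac12\ln d+\frac12\ln\ln m$ until it saturates, up to an additive $O(\ln\ln d)$. Our arguments leave the following points unresolved.

1. Theorem 6 improves on the Maassen–Uffink bound only once $\ln m$ exceeds a constant multiple of $\ln^9d$. Can the error in Theorem 1 be reduced to $O(1)$?
2. We control the collision probability, but do not obtain a matching bound on the largest outcome probability. Does the same law hold for min-entropy when $m\ge d$?
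3. For arbitrary non-commuting families, the best exponent in Theorem 3 lies between $d$ and $2d-2$. We have not determined it.
4. The family in Theorem 7 uses $m$ qudits. How does the minimum entropy depend on $n$ when $n$ is much smaller than $m$?
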